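\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mom}{Mom}
\DeclareMathOperator{\poly}{poly}

\title{Uniqueness of Mixture Decompositions:\\ Polynomial Identifiability from Two Components to Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a robust uniqueness theorem for mixtures over general smooth parametric families. Suppose that every \emph{pair} of members of a $p$-parameter family satisfies the classical strong identifiability condition, with polynomial constants. We show that a mixture of $\poly(p)$ randomly perturbed members is then globally stable: every mixture of the same size that is $\eps$-close to it has parameters within $\poly(p)\cdot\eps$ of the true ones. No conditional independence or algebraic structure is needed, and the competing mixture may be arbitrarily degenerate.

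A more flexible form of the theorem covers families whose derivatives satisfy linear relations. As applications, we show that smoothed mixtures of any polynomial number of Gaussians with general covariances, or of continuous Markov random fields with polynomial potentials of any fixed degree, are identifiable from a constant number of moments and polynomially many samples.
\end{abstract}

\section{Introduction}

How many samples does it take to determine the components of a mixture? For a fixed number of components, Belkin and Sinha \cite{BS10} gave a polynomial bound for a very wide class of families. When the number of components $R$ grows, exponentially many samples can be necessary, even for Gaussians \cite{MV10}. Bounds that are polynomial in $R$ must therefore exclude degenerate instances, and they have been proved one model at a time.

The main tool for this has been tensor decomposition. Kruskal's uniqueness theorem \cite{Kru77} identifies models with three conditionally independent views \cite{AMR09}. Bhaskara, Charikar and Vijayaraghavan \cite{BCV14} made the theorem robust to inverse polynomial error, and so obtained \emph{polynomial identifiability} for such models. They closed by asking for robust forms of the generic uniqueness theorems of algebraic geometry, and by suggesting that polynomial identifiability should extend to general Gaussians and to broader classes of models. The obstacle is that in most families the moments of a component are far from a rank one tensor. They may not even be algebraic functions of the parameters.

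This paper gives a theorem that does not depend on the form of the family. It reduces polynomial identifiability of a mixture with many smoothed components to a property of two components.

\subsection{Mixtures and their Decompositions}

We describe a family by a smooth map $\phi$ from $[-1,1]^p$ to a Hilbert space. For instance, $\phi(x)$ can be the density with parameter $x$, or a vector of its moments. We observe an approximation of $\sum_{i\le R}w_i\phi(x_i)$ and want the $w_i$ and $x_i$. Symmetric tensor decomposition is the case $\phi(x)=x^{\otimes d}$.

The standard regularity assumption for mixtures in statistics is \emph{strong identifiability}: the derivatives of $\phi$ at distinct points, up to some order, are linearly independent \cite{Che95,HK18}. It is usually imposed on all the components at once, and the resulting constants come from compactness. We impose it on pairs only.

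\medskip
\noindent\textbf{Informal Theorem.} \emph{Suppose that at any two distinct points the derivatives of $\phi$, up to a large constant order, are linearly independent with polynomial condition number. Perturb $R=\poly(p)$ arbitrary points by independent noise of inverse polynomial size. With probability $1-2^{-p}$, the resulting mixture determines its components with a polynomial Lipschitz constant, among all mixtures of at most $R$ components.}
\medskip

We derive this from a more general theorem, whose hypothesis we call \emph{pair rank}. It asks that a tangent vector to the family at a typical point cannot be imitated by a tangent vector at another point, even modulo a fixed subspace of polynomial dimension.

\paragraph{Why does this not follow from generic identifiability?}
Take $\phi(x)=(x,\psi(x))$, where $\psi$ is even and determines the components of a mixture up to sign. For generic components, the first coordinate then determines the signs. Now draw $R=p^2$ components uniformly from $[-1,1]^p$, with equal weights. There are $2^R$ equally likely sign patterns, but the mean takes at most $(3/\eps)^p$ values at precision $\eps$. So for $\eps=3\cdot2^{-p/2}$, almost every pattern collides with another one. The model is generically identifiable, yet it needs exponential precision. Good conditioning of the Jacobian does not help, since the competitor is far away.

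\subsection{Latent Variable Models}

Two basic families are not strongly identifiable, because their densities satisfy differential equations in the parameters. We show that both have large pair rank.

\paragraph{Mixtures of general Gaussians.} Each component has its own unknown mean and covariance.

\paragraph{Mixtures of Markov random fields.} Each component has a density proportional to $e^{q(z)}$ on $[-1,1]^n$, where $q$ is an unknown polynomial of fixed degree with polynomially bounded coefficients. All interactions may be present, and there is no high temperature assumption.

\medskip
\noindent\textbf{Informal Theorem.} \emph{Fix $\ell$. In both models, a smoothed mixture of $n^\ell$ components in $n$ dimensions is stably determined by its moments of order $O(1)$. Its parameters can be estimated to accuracy $\eta$ from $\poly(n)/\eta^2$ samples.}
\medskip

These are bounds on samples, like the polynomial bounds of \cite{BCV14}. We do not give polynomial time algorithms.

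\subsection{Overview of Techniques}

A mixture has about $N=Rp$ parameters. A fixed competitor is $\eps$-close to it with probability about $\eps^N$, and there are about $\eps^{-N}$ competitors. So a union bound just fails, as it must, since the true mixture is one of the competitors.

Because the count is tight, any extra constraint on a constant fraction of the parameters tips it. This shows that the tangent spaces of the true and the competing components span nearly the same space, up to $\theta N$ dimensions for a small constant $\theta$. The slack $\theta N$ is much larger than the dimension of one component, so this alone says nothing about individual components.

We show that the slack can be absorbed into a few competing components, which are cheap to enumerate. Each remaining competing component then satisfies linear relations with the true ones. We use these relations greedily to cover the true components. If this takes many rounds, the pair condition fails many times. If it takes few rounds, then a few competing components determine many true ones. Both events are too unlikely. Hence \emph{some} competing component is close to a true one. To get all of them, we project away the Taylor expansions of the matched components and apply the same statement to the rest. This is done only once, so errors do not accumulate.

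\subsection{Related Work}

Bhaskara, Charikar, Moitra and Vijayaraghavan \cite{BCMV14} introduced smoothed analysis of tensor decompositions, and learned polynomially many components in multi-view models and for axis-aligned Gaussians. Anderson et al.\ \cite{ABG14} treated Gaussians with a known common covariance, and Ge, Huang and Kakade \cite{GHK15} treated general Gaussians when $n=\Omega(R^2)$. Algorithms for sums of powers of polynomials \cite{BHKX22,CGK24} handle more components under randomness or non-degeneracy assumptions. All these works give efficient algorithms, as does Sivan \cite{Siv26} under Kruskal's condition. Estimation for mixtures of exponential families is studied in \cite{SS26}. We know of no earlier global stability bound, polynomial in $R$, for general smooth families or for mixtures of Markov random fields.

Comparing tangent spaces is the classical route to \emph{exact} generic identifiability, through Terracini's lemma \cite{CC02,CO12,MM24}. See \cite{Blo23} for Gaussians. Our Lemma~\ref{lem:terracini} is an approximate form of that step, and its first part is a quantitative Sard theorem in the style of Yomdin \cite{Yom83}. Jacobians are used for anti-concentration in \cite{BEG24}. Lemma~\ref{lem:product} is a variant of bounds in \cite{BCMV14,ADM18,BCPV19}. Differential operators that remove one component of a Gaussian mixture appear in \cite{LM21}.

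\section{Preliminaries and our results}

\subsection{Notation and Preliminaries}

Let $Q=[-1,1]^p$ and let $H$ be a real Hilbert space. A family $\phi:Q\to H$ is \emph{$(m,B)$-bounded} if its partial derivatives of orders $0,\dots,m$ are continuous and have norm at most $B$. For $w\in[0,1]^R$ and $x\in Q^R$ we write $F(w,x)=\sum_iw_i\phi(x_i)$.

\begin{definition}[Smoothed tuples]
A random $x\in Q^R$ is \emph{$\rho$-smoothed} if the $x_i$ are independent and each has density at most $\rho^{-p}$. For example, each $x_i$ may be uniform in an arbitrary subcube of side $\rho$.
\end{definition}

\begin{definition}[Stability]
A tuple $x\in Q^R$ is \emph{$(\gamma,\tau)$-stable} if for all $w\in[\gamma,1]^R$, $w'\in[0,1]^R$ and $y\in Q^R$, there is a permutation $\pi$ with
\[ \max_i\big(\norm{x_i-y_{\pi(i)}}_\infty+|w_i-w'_{\pi(i)}|\big)\le \tau\norm{F(w,x)-F(w',y)}. \]
\end{definition}

\begin{definition}[Strong identifiability for pairs]
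A family is \emph{$(m,b,B)$-strongly identifiable} if it is $(m+1,B)$-bounded and the following holds for all $x\ne y$ in $Q$ and $1\le j\le m$. The matrix with columns $\partial^\alpha\phi(x)$ and $\partial^\alpha\phi(y)$, $|\alpha|\le j$, has full column rank and least singular value at least $(\norm{x-y}_\infty/B)^{bj}$.
\end{definition}

For $u=(u_0,\dots,u_p)$ put $J(x)u=u_0\phi(x)+\sum_{l\ge1}u_l\partial_l\phi(x)$. The range of $J(x)$ is the \emph{tangent space} $\cT(x)$.

\begin{definition}[Visibility, pair rank]
Fix an integer $a\ge1$. A point $x\in Q$ is \emph{$\kappa$-visible through} a subspace $E\subseteq H$ if
\[ \dist\big(J(x)u-J(y)v,\ E\big)\ge\kappa^a\quad\text{whenever } \norm{x-y}_\infty\ge\kappa,\ \norm u=1,\ \norm v\le\kappa^{-20a}. \]
The family has \emph{pair rank at least $K$}, with parameters $(a,c,B)$, if for every subspace $E$ of dimension at most $K$ and every $\kappa\in(0,1]$, the points that are not $\kappa$-visible through $E$ have volume at most $(B\kappa^c)^p$.
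\end{definition}

\subsection{Our Results}

\begin{theorem}[Unique Decompositions]\label{thm:main}
For every integer $a\ge1$ and every $c\in(0,1]$ there are $C,p_0$ such that the following holds. Let $p\ge p_0$ and $B\ge\max\{p,R,1/\rho,1/\gamma\}$. Suppose that $\phi$ is $(100a,B)$-bounded and has pair rank at least $R(p+1)^{100a}$ with parameters $(a,c,B)$. Then a $\rho$-smoothed $x\in Q^R$ is $(\gamma,B^C)$-stable with probability at least $1-B^{-p}$.
\end{theorem}

\begin{theorem}[From Two Components to Many]\label{thm:strong}
For all $\ell,b\ge1$ there are $m,C,p_0$ such that the following holds. Let $p\ge p_0$, $R\le p^\ell$ and $B\ge\max\{p,1/\rho,1/\gamma\}$. If $\phi$ is $(m,b,B)$-strongly identifiable, then a $\rho$-smoothed $x\in Q^R$ is $(\gamma,B^C)$-stable with probability at least $1-B^{-p}$.
\end{theorem}

For the applications, identify $x\in Q$ with the polynomial $q_x$ in $n$ variables that has degree at most $r$, no constant term, and coefficient vector $x$. Thus $p=\binom{n+r}{r}-1$. We consider two models.
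\begin{itemize}
\item \emph{Gaussians.} Here $r=2$, and $\nu_x=\mathcal N(\mu,\Sigma)$ where $q_x(z)=\mu\cdot z+\frac12z^T\Sigma z$. The true covariances are positive semidefinite. For other $x$ we define moments formally, by the generating function $e^{q_x}$.
\item \emph{Markov random fields.} Here $r\ge2$, and $\nu_x$ has density proportional to $e^{\Lambda q_x}$ on $[-1,1]^n$, for a given scale $\Lambda\ge1$.
\end{itemize}
Let $\Mom_m(\nu)$ be the vector of moments of $\nu$ of order at most $m$.

\begin{theorem}[Polynomial Identifiability]\label{thm:models}
For all $r,\ell$ there are $m,C,n_0$ such that the following holds in both models, with $\phi(x)=\Mom_m(\nu_x)$. Let $n\ge n_0$ and $R,\Lambda,1/\rho,1/\gamma\le n^\ell$. A $\rho$-smoothed $x\in Q^R$ is $(\gamma,n^C)$-stable with probability at least $1-n^{-p}$. In that case, for any mixing weights $w_i\ge\gamma$, all parameters and weights can be estimated to accuracy $\eta$, with probability $1-\delta$, from $n^C/(\eta^2\delta)$ samples.
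\end{theorem}

The estimator does not need to know the distribution from which $x$ was drawn.

\section{Uniqueness of Mixture Decompositions}\label{sec:main}

We prove Theorem~\ref{thm:main}. We first reduce it to a key lemma, which says that a close competitor shares at least one component with the true mixture. The remaining subsections prove that lemma.

\paragraph{Error polynomials.} In this section $C$ denotes constants that depend only on $a$ and $c$, and $X\lesssim Y$ means $X\le B^CY$. Put
\[ k=96a,\qquad \theta=\frac{c}{10^6a^2},\qquad p_0=\frac8\theta,\qquad \kappa_0=B^{-5/c}. \]
We work at the scales
\[ \kappa=B^{-C_*},\qquad \xi=\kappa^{3a},\qquad \eta=\xi^8,\qquad \eps=\eta^4=\kappa^k. \]
The constant $C_*$ is chosen last and is sufficiently large. No constant $C$ depends on it, so a positive power of $\kappa$ beats every factor hidden by $\lesssim$. All events below are projections of Borel sets, and hence measurable.

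\subsection{Reduction to the Key Lemma}

Let $\cO(x_i)$ be the span of the derivatives of $\phi$ at $x_i$ of order at most $k$, and let $\cO_{-i}=\sum_{i'\ne i}\cO(x_{i'})$. Call $x$ \emph{good} if every $x_i$ is both $\kappa_0$-visible and $\kappa^2$-visible through $\cO_{-i}$. This subspace is independent of $x_i$ and has dimension at most $R(p+1)^k$. So $x$ is good except with probability $2RB^{-3p}$.

Fix a nonempty $S\subseteq[R]$, put $s=|S|$ and $N=sp$, and condition on the $x_i$ with $i\notin S$. Let $L=\sum_{i\notin S}\cO(x_i)$, and let $\Pi$ be the projection onto $L^\perp$. For $w'\in[0,1]^s$ and $y\in Q^s$ define
\[ F_S(w',y)=\Pi\sum_{j\le s}w'_j\phi(y_j),\qquad A=\big[\Pi J(x_i)\big]_{i\in S},\qquad A'=\big[\Pi J(y_j)\big]_{j\le s}. \]
Both matrices have $s$ blocks and $N+s$ columns. Subscripts will select blocks.

Call $(w,x_S)$ \emph{admissible} if $w\in[\gamma,1]^S$ and $x$ is good. A \emph{collision} consists of an admissible $(w,x_S)$ and any $(w',y)$ with
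\[ \norm{F_S(w,x_S)-F_S(w',y)}\le\eps. \]
It is \emph{separated} if $\norm{x_i-y_j}_\infty\ge\kappa$ for all $i\in S$ and $j\le s$. An event is \emph{negligible} if its conditional probability is at most $B^{CN}\kappa^{N/C}$.

\begin{lemma}[Key lemma]\label{lem:key}
The event that $x_S$ belongs to a separated collision is negligible.
\end{lemma}

We also need the local consequences of goodness.

\begin{lemma}\label{lem:local}
There is $r_0=B^{-C}$ with the following properties.
\begin{enumerate}
\item[(a)] If $x$ is good, then $\norm{Au}\gtrsim\norm u$ for all $u$.
\item[(b)] If $(w,x_S)$ is admissible and $\norm{y-x_S}_\infty\le r_0$, then
\[ \norm{w-w'}+\norm{x_S-y}\lesssim\norm{F_S(w,x_S)-F_S(w',y)}. \]
\item[(c)] For $g\in H$ and $\sigma>0$, the admissible $(w,x_S)$ with $\norm{F_S(w,x_S)-g}\le\sigma$ are covered by $B^{CN}$ cubes of side $\sigma$. In particular, $x_S$ belongs to such a pair with probability at most $B^{CN}\sigma^N$.
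\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use visibility with $v=0$ and any point at distance at least $1$ from $x_i$. It gives $\norm{Au}\ge\dist(J(x_i)u_i,\cO_{-i})\ge\kappa_0^a\norm{u_i}$ for each $i\in S$.

(b) Put $u_i=(w'_i-w_i,\ w'_i(y_i-x_i))$. Then $F_S(w',y)-F_S(w,x_S)$ equals $Au$ up to an error $\lesssim\norm{y-x_S}^2$. For each $i$, either $w'_i\ge\gamma/2$ or $|w_i-w'_i|\ge\gamma/2$. So $\norm u\gtrsim\norm{w-w'}+\norm{x_S-y}$, and (a) gives the claim for small $r_0$.

(c) Cover the parameter space by $B^{CN}$ cubes of side $r_0$. By (b), the set has diameter $\lesssim\sigma$ inside each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C_*$, a negligible event has probability at most $B^{-4N}$. There are at most $B^s$ sets of size $s$. So with probability at least $1-B^{-p}$, the tuple $x$ is good and no $S$ has a separated collision. Assume this.

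Consider any $w,w',y$. If $\norm{F(w,x)-F(w',y)}>\eps/2$, the stability inequality is trivial with $\tau=6/\eps$. Otherwise take a maximal matching among the pairs $(i,j)$ with $\norm{x_i-y_j}_\infty<\kappa$. Let $S$ be the set of unmatched indices $i$, and suppose it is nonempty.

For a matched pair, Taylor's theorem gives $\dist(\phi(y_j),\cO(x_i))\lesssim\kappa^{k+1}$. So after applying $\Pi$, the matched terms contribute at most $\eps/2$ in total. The unmatched terms therefore form a collision. It is separated because the matching is maximal, which is a contradiction.

Hence the matching is perfect. Since $\kappa\le r_0$, Lemma~\ref{lem:local}(b) with $S=[R]$ finishes the proof.
\end{proof}

\subsection{A Robust Terracini Lemma}

We assumed nothing about the competitor. We now show that it is largely non-degenerate, and that most of its tangent directions are tangent directions of the true mixture. Let $M$ be $A'$ followed by the projection orthogonal to the range of $A$.

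\begin{lemma}\label{lem:terracini}
Outside a negligible event, every collision involving $x_S$ satisfies:
\begin{enumerate}
\item[(a)] $A'$ has at least $N/2$ singular values that are at least $\xi$;
\item[(b)] $M$ has at most $\theta N$ singular values that exceed $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the expansion
\begin{equation}\label{eq:linear}
\norm{F_S(w'+\Delta w,\,y+\Delta y)-F_S(w',y)-A'v}\lesssim\norm{(\Delta w,\Delta y)}^2,\qquad v_j=(\Delta w_j,\ w'_j\Delta y_j),
\end{equation}
and its analogue at $(w,x_S)$.

(a) Divide the space of pairs $(w',y)$ into at most $(3/\xi)^{N+s}$ cubes of side at most $\xi$. Consider a cube containing a point where (a) fails, and expand at that point. Up to an error $\lesssim\xi^2$, the image of the cube under $F_S$ lies in a ball of radius $\lesssim\xi$ in an affine space of dimension less than $N/2$. So it is covered by $B^{CN}\xi^{-N/2}$ balls of radius $\lesssim\xi^2$. Since $\eps\le\xi^2$, Lemma~\ref{lem:local}(c) bounds the total probability by
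\[ B^{CN}\,\xi^{-(N+s)}\,\xi^{-N/2}\,\xi^{2N}\le B^{CN}\xi^{N/4}. \]

(b) Let $h=\sqrt\eps=\eta^2$, and divide the space of $(w',y)$ into cubes of side at most $h$. For each cube, Lemma~\ref{lem:local}(c) covers the $(w,x_S)$ that collide with it by $B^{CN}$ cubes of side $h$. So all collisions lie in $B^{CN}h^{-(N+s)}$ pairs of cubes.

Consider a pair containing a collision that violates (b). Fix that collision, and let $A,A',M$ be its matrices. For any other collision in the pair, \eqref{eq:linear} gives displacement vectors $u$ and $v$ with
\[ \norm{Au-A'v}\lesssim\eps,\qquad\norm v\lesssim h. \]
Hence $\norm{Mv}\lesssim\eps$. In the basis of right singular vectors of $M$, more than $\theta N$ coordinates of $v$ are therefore $\lesssim\eps/\eta=h\eta$. So the possible $v$ are covered by $B^{CN}(h/\eps)^{N+s}\eta^{\theta N}$ cubes of side $\eps$.

By Lemma~\ref{lem:local}(a), each of these cubes determines $u$ up to an error $\lesssim\eps$. The same holds for $x_S$, because the weights are at least $\gamma$. Since $h/\eps=1/h$ and $p\ge8/\theta$, the total probability is at most
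\[ B^{CN}h^{-2(N+s)}\eta^{\theta N}\eps^N=B^{CN}\eta^{\theta N-4s}\le B^{CN}\eta^{\theta N/2}. \qedhere \]
\end{proof}

\subsection{Two Rare Events}

Put $t=30\theta s$ and $t'=13at/c$. These need not be integers. The choice of $\theta$ gives
\begin{equation}\label{eq:theta}
81a(t+t')\le s/20.
\end{equation}
Fix a $\xi^8$-net $\widehat Q$ of $Q$ in the maximum norm, with at most $(3/\xi^8)^p$ points. The first lemma says that a few competing components cannot hide many true ones.

\begin{lemma}\label{lem:hide}
The following event is negligible. There are a set $Y\subseteq\widehat Q$ with $|Y|\le t$ and an ordering $\prec$ of $S$ such that, for at least $t'$ indices $i\in S$, the point $x_i$ is not $\kappa^2$-visible through
\[ E_i=L+\sum_{y\in Y}\cT(y)+\sum_{i'\prec i}\cT(x_{i'}). \]
\end{lemma}

\begin{proof}
Fix $Y$, the ordering and the set of indices, and reveal the $x_i$ in order. The space $E_i$ is determined before $x_i$ is revealed, and its dimension is at most $R(p+1)^{100a}$. So each failure has conditional probability at most $(B^2\kappa^{2c})^p$. There are at most $B^{CN}\xi^{-8tp}$ choices to sum over. The total is at most $B^{CN}\kappa^{(2ct'-24at)p}=B^{CN}\kappa^{60a\theta N}$.
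\end{proof}

The second lemma says that a few competing components cannot produce a tangent vector that involves many true ones.

\begin{lemma}\label{lem:spread}
The following event is negligible. The tuple $x$ is good, and there are at most $t+t'$ points $y_j\in Q$, and vectors $u,v_j$ of norm at most $\xi^{-5}$, such that
\[ \Big\|Au-\Pi\sum_jJ(y_j)v_j\Big\|\le s\xi^4 \]
and $\norm{u_i}\ge\xi^3/(2s)$ for all $i$ in some $I\subseteq S$ with $|I|>s/10$.
\end{lemma}

\begin{proof}
Round each $y_j$ to precision $\xi^9$ and each $v_j$ to precision $\xi^4$. Then $\norm{Au-g}\lesssim\xi^4$, where $g$ ranges over a fixed set of size at most
\[ B^{CN}\xi^{-9(2p+1)(t+t')}\le B^{CN}\kappa^{-N/20}, \]
by \eqref{eq:theta}. Fix $g$ and $I$, and condition on all $x_i$ with $i\notin I$.

Suppose that $x$ and $x'$ both satisfy these conditions, with vectors $u$ and $u'$, and that $\norm{x-x'}_\infty\le\kappa$. By Taylor's theorem, $J(x'_{i'})u'_{i'}$ is at distance $\lesssim\kappa^k\xi^{-5}\le\xi^4$ from $\cO(x_{i'})$ for every $i'\in S$. Subtracting the two relations, we get for each $i\in I$ that
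\[ \dist\big(J(x_i)u_i-J(x'_i)u'_i,\ \cO_{-i}\big)\lesssim\xi^4\lesssim\kappa^{3a}\norm{u_i}. \]
Also $\norm{u'_i}\lesssim\kappa^{-24a}\norm{u_i}$. Since $x_i$ is $\kappa^2$-visible through $\cO_{-i}$, this forces $\norm{x_i-x'_i}_\infty<\kappa^2$.

So in each cube of side $\kappa$, the possible $x_I$ lie in one cube of side $\kappa^2$. Their probability is at most $B^{CN}\kappa^{|I|p}\le B^{CN}\kappa^{N/10}$. Summing over $g$ and $I$ gives $B^{CN}\kappa^{N/20}$.
\end{proof}

\subsection{Wrapping up the proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Exclude the negligible events of Lemmas~\ref{lem:terracini}, \ref{lem:hide} and \ref{lem:spread}. We suppose that a separated collision exists and derive a contradiction.

\medskip\noindent\textbf{Step 1: absorbing the slack.}
For $T\subseteq[s]$ let $\Psi(T)=\log\det(\mathrm{Id}+\eta^{-2}M_TM_T^*)$. By Lemma~\ref{lem:terracini}(b),
\[ \Psi([s])\le\theta N\log(1+B^C\eta^{-2})+(N+s)\log2\le3\theta N\log(1/\eta). \]
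Start with $T=\emptyset$, and keep adding an index as long as one increases $\Psi$ by more than $\frac p{10}\log(1/\eta)$. Since $\Psi$ is monotone, this stops with $|T|\le30\theta s=t$.

For $j\notin T$, the increase in $\Psi$ would be $\log\det(\mathrm{Id}+G_j)$, where
\[ G_j=M_j^*(\eta^2\,\mathrm{Id}+M_TM_T^*)^{-1}M_j. \]
So at most $p/10$ eigenvalues of $G_j$ exceed $1/\eta$. Let $V_j$ be the span of the other eigenvectors. For a unit $v\in V_j$, the ridge regression identity gives
\[ \min_z\big(\eta^{-2}\norm{M_jv-M_Tz}^2+\norm z^2\big)=v^*G_jv\le1/\eta. \]
Recall that $\eta=\xi^8$, and that $M$ is $A'$ modulo the range of $A$. So there are $z$ and $u$ with
\begin{equation}\label{eq:link}
\norm{A'_jv-A'_Tz-Au}\le\xi^4,\qquad\norm z\le\xi^{-4},\qquad\norm u\lesssim\xi^{-4}.
\end{equation}
The last bound uses Lemma~\ref{lem:local}(a). We call such a tuple $(j,v,z,u)$ a \emph{link}.

\medskip\noindent\textbf{Step 2: links leave every small set.}
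Let $I\subseteq S$ with $|I|\le s/10$. We claim that some link has $\norm{u_i}\ge\xi^2$ for an index $i\notin I$.

Suppose not, and let $U$ be the span of the columns of $A'_T$ and $A_I$. By \eqref{eq:link}, $\dist(A'_jv,U)\lesssim\xi^2$ for every $j\notin T$ and every unit $v\in V_j$. So $A'$ modulo $U$ has norm less than $\xi$ on a subspace of codimension at most $N/10$. The number of singular values of $A'$ that are at least $\xi$ is then at most
\[ N/10+\dim U\le N/10+(s/5)(p+1)<N/2. \]
This contradicts Lemma~\ref{lem:terracini}(a).

\medskip\noindent\textbf{Step 3: covering greedily.}
Start with $I=\emptyset$. While $|I|\le s/10$, take a link and an index $i$ as in Step 2, and call $i$ the \emph{pivot}. Append to $I$ all new indices $i'$ with $\norm{u_{i'}}\ge\xi^3$, putting the pivot last. At the end, order $S$ by the time of insertion, with the remaining indices last. Let $Y$ consist of the points $y_j$, $j\in T$, rounded to $\widehat Q$.

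Consider a pivot $i$ and its link. Every later index $i'$ has $\norm{u_{i'}}<\xi^3$, and the rounding changes $A'_Tz$ by $\lesssim\xi^4$. So \eqref{eq:link} gives
\[ \dist\big(J(x_i)u_i-J(y_j)v,\ E_i\big)\lesssim\xi^3\le\kappa^{3a}\norm{u_i}. \]
Here $\norm v\le\xi^{-2}\norm{u_i}$, and $\norm{x_i-y_j}_\infty\ge\kappa$ because the collision is separated. Hence $x_i$ is not $\kappa^2$-visible through $E_i$. By Lemma~\ref{lem:hide}, there are fewer than $t'$ rounds.

\medskip\noindent\textbf{Step 4: combining the links.}
Add up the chosen links with independent coefficients that are uniform in $[-1,1]$. Each $i\in I$ has $\norm{u_i}\ge\xi^3$ in one of the links. So its block in the sum has norm below $\xi^3/(2s)$ with probability at most $1/(2s)$, and we can fix coefficients for which this happens for no $i\in I$. The sum involves at most $t+t'$ of the $y_j$, has error at most $s\xi^4$, and has coefficient vectors of norm $\lesssim\xi^{-4}$. Since $|I|>s/10$, this is the event excluded by Lemma~\ref{lem:spread}.
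\end{proof}

\section{Polynomial Identifiability of Mixture Models}\label{sec:apps}

We now bound the pair rank of the families in Theorems~\ref{thm:strong} and \ref{thm:models}. All cases rest on one computation with power series. In each case the exponent $a$ does not depend on the pair rank that we ask for. This matters because Theorem~\ref{thm:main} requires pair rank $R(p+1)^{100a}$.

\subsection{Exponentials of Polynomials}

Let $\cP_m$ be the space of polynomials in $z_1,\dots,z_n$ of degree at most $m$, with the Euclidean norm on coefficients. Let $[f]_m$ be the truncation of a power series $f$ to degree $m$. As before, we view $Q$ as a set of polynomials of degree at most $r$. From now on $\ell$ is an integer, $n$ is sufficiently large, and $\lesssim$ hides a factor $n^C$, where $C$ depends only on $\ell$ and the degrees involved.

\begin{lemma}\label{lem:one}
For all $r,D,\ell\ge1$ there are $m_0,C$ and $c\in(0,1]$ such that the following holds. For every subspace $E\subseteq\cP_{m_0}$ of dimension at most $n^\ell$ and every $\zeta>0$, the set
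\[ \big\{q\in Q:\ \dist([ge^q]_{m_0},E)\le\zeta\ \text{ for some unit } g\in\cP_D\big\} \]
has volume at most $(n^C\zeta^c)^p$.
\end{lemma}

\begin{proof}
We may assume $\zeta\le1$. Choose $q$ uniformly from $Q$.

\medskip\noindent\textbf{Linear exponents.}
First let $q=\mu\cdot z$, in $n'$ variables with $n/2\le n'\le n$. Put $d=\ell+D+1$, and truncate at degree $m_1=d+D$. Pair a polynomial $G$ with a series $f$ by $\langle G,f\rangle=(G(\partial)f)(0)$. Then
\[ \langle G,ge^{\mu\cdot z}\rangle=(g(\partial)G)(\mu). \]
Take $d$ disjoint blocks of $b=\lfloor n'/d\rfloor$ variables. Identify $(\R^b)^{\otimes d}$ with the polynomials that are linear in each block. Let $\mathcal G$ be the subspace of those $G$ with $\langle Gh,e\rangle=0$ for all $h\in\cP_D$ and $e\in E$. Its codimension is at most $n^\ell(n+1)^D<(b/2)^d$.

Suppose that $\mu$ lies in the set, with witness $g$. Let $G\in\mathcal G$ be a unit vector with $G(\mu)\ne0$. The polynomial $h_0(z)=g(z-\mu)$ satisfies $(g(\partial)h_0)(\mu)=\sum_\alpha\alpha!\,g_\alpha^2\ge1$. Let $h$ be the Taylor polynomial of degree $D$ of $h_0/G$ at $\mu$. Then $\norm h\lesssim|G(\mu)|^{-D-1}$, and $Gh$ agrees with $h_0$ to order $D$ at $\mu$. Since $Gh$ annihilates $E$,
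\[ 1\le\langle Gh,ge^{\mu\cdot z}\rangle\lesssim\zeta\,|G(\mu)|^{-D-1}. \]
So $|G(\mu)|\lesssim\zeta^{1/(D+1)}$ for all unit $G\in\mathcal G$. This bounds the distance from the tensor product of the blocks of $\mu$ to $\mathcal G^\perp$. By Lemma~\ref{lem:product}, the probability is at most $(n^C\zeta^{1/(d(D+1))})^{b/2}$. This proves the case $r=1$.

\medskip\noindent\textbf{Higher degrees.}
Let $m_0=rm_1$. Some monomial $\omega$ has a coefficient of size $\gtrsim1$ in $g$. By a union bound we may fix $\omega$. Fix a set $V$ of $\lceil n/2\rceil$ variables containing those of $\omega$. For each set $W$ of $r-1$ variables outside $V$, let $z^W$ be their product. Let $\mu_W\in\R^V$ list the coefficients in $q$ of the monomials $z^Wz_l$, $l\in V$. Condition on all coefficients of $q$ that belong to no $\mu_W$.

For each $W$, apply the following linear operations to $[ge^q]_{m_0}$.
\begin{enumerate}
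\item Set the variables outside $V\cup W$ to zero. This turns $q$ into $q_W+z^W(\mu_W\cdot z_V)$, where $q_W$ is fixed by the conditioning.
\item Multiply by $e^{-q_W}$.
\item Keep only the monomials $(z^W)^{|\beta|-\deg\omega}z_V^\beta$ with $\deg\omega\le|\beta|\le m_1$, and then set the variables in $W$ to $1$.
\end{enumerate}
Grade a monomial $z_W^\alpha z_V^\beta$ by the vector $\alpha-|\beta|\mathbf 1$. The last step selects a single grade, and multiplication by $z^Wz_l$ preserves grades. So the result is $[g_We^{\mu_W\cdot z_V}]_{m_1}$. Here $g_W$ has degree at most $D$ and contains $\omega$ with its original coefficient, so $\norm{g_W}\gtrsim1$.

The composite map is fixed and has norm $\lesssim1$. Hence $\mu_W$ lies in a fixed set of the kind treated in the linear case. These events are independent over the $\binom{\lfloor n/2\rfloor}{r-1}=\Theta(p/n)$ sets $W$. Multiplying their probabilities gives the lemma.
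\end{proof}

Tangent vectors to the family $e^q$ have the form $ue^q$ with $u\in\cP_r$. The next lemma shows that they determine $q$.

\begin{lemma}\label{lem:two}
For all $r,\ell\ge1$ there are $m_2,C$ and $c\in(0,1]$ such that the following holds for every $m\ge m_2$. Let $E\subseteq\cP_m$ have dimension at most $n^\ell$, and let $\zeta>0$. For all $q$ outside a set of volume $(n^C\zeta^c)^p$,
\[ \dist\big([ue^q-ve^{q'}]_m,\ E\big)\ge\zeta\norm{q-q'}_\infty^{3r}\norm u\qquad\text{for all }q'\in Q\text{ and }u,v\in\cP_r. \]
\end{lemma}

\begin{proof}
Take $m_0$ from Lemma~\ref{lem:one}, for $D=3r$ and dimension $n^{\ell+2r+2}$. By truncation it suffices to treat $m=m_0+1$. Let $\norm u=1$, and let $\hat v=v/\norm v$, with $\hat v=1$ if $v=0$. The operator
\[ \cD_lf=\hat v\,\partial_lf-(\partial_l\hat v+\hat v\,\partial_lq')f \]
annihilates $ve^{q'}$, and
\begin{equation}\label{eq:stein}
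\cD_l(ue^q)=g_le^q,\qquad g_l=\hat v\,\partial_lu-u\,\partial_l\hat v+u\hat v\,\partial_l(q-q').
\end{equation}
As a map from $\cP_m$ to $\cP_{m_0}$, it has norm $\lesssim1$. It sends $E$ into the span $E'$ of all $[he]_{m_0}$ and $[h\,\partial_le]_{m_0}$, where $h\in\cP_{2r}$, $e\in E$ and $l\le n$. This space does not depend on $v$ or $q'$, and its dimension is at most $n^{\ell+2r+2}$.

Outside the set given by Lemma~\ref{lem:one} for $E'$, the distance in question is therefore $\gtrsim\zeta\max_l\norm{g_l}$. By Lemma~\ref{lem:wronskian}, this is $\gtrsim\zeta\norm{q-q'}^{3r}$. Rescaling $\zeta$ finishes the proof.
\end{proof}

\subsection{Strongly Identifiable Families}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $\ell'=\lceil\ell\rceil+401$. We show that the pair rank is at least $p^{\ell'}$ with parameters $(4,c_0/2,B^C)$, and then Theorem~\ref{thm:main} applies. Here $m_2$ and $c_0$ are the constants of Lemma~\ref{lem:two} for $r=1$ and $\ell'$. We use that lemma with $n=p$. In this proof $\lesssim$ hides powers of $B$. Choose integers $j,m$ and a number $\lambda$ with
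\[ j\ge\max\{m_2,168/c_0\},\qquad\lambda=\min\{1/(bj),c_0/2\},\qquad m\ge\max\{j,84/\lambda,400\}. \]
Suppose that a linear map $\Gamma:H\to\cP_i$ sends $\partial^\alpha\phi(x_0)$ to $z^\alpha$ for all $|\alpha|\le i$, where $i\le m$. Taylor's theorem gives
\begin{equation}\label{eq:chart}
\norm{\Gamma J(x_0+\mu)u-[ue^{\mu\cdot z}]_i}\lesssim\norm\Gamma\norm\mu^i\norm u,
\end{equation}
where $u$ is read as the polynomial $u_0+\sum_lu_lz_l$.

Fix $E$ and $\kappa$. We may assume $2\kappa^\lambda\le1$, since otherwise the required volume bound is trivial. Let $x$ fail to be $\kappa$-visible, with witnesses $y,u,v$. Thus $\norm v\le\kappa^{-80}$ and $\dist(J(x)u-J(y)v,E)<\kappa^4$.

\medskip\noindent\textbf{Case 1: $\norm{x-y}_\infty\ge\kappa^\lambda$.}
Divide $Q$ into cubes of side at most $\kappa^{84/j}$. There are at most $(9\kappa^{-c_0})^p$ pairs of cubes. In each pair that occurs, fix points $x_0,y_0$ at distance at least $\kappa^\lambda$. Strong identifiability gives a map $\Gamma$ as above, for $i=j$, that also annihilates all derivatives at $y_0$ of order at most $j$. Its norm is $\lesssim\kappa^{-\lambda bj}\le\kappa^{-1}$.

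Then $\norm{\Gamma J(y)v}\lesssim\kappa^{-1+84-80}=\kappa^3$, and \eqref{eq:chart} gives
\[ \dist\big([ue^{(x-x_0)\cdot z}]_j,\ \Gamma E\big)\lesssim\kappa^3. \]
Apply Lemma~\ref{lem:two} with $v=0$ and a distant $q'$. These $x$ have volume at most $(B^C\kappa^{3c_0})^p$ for each pair of cubes, and $(B^C\kappa^{2c_0})^p$ in total.

\medskip\noindent\textbf{Case 2: $\kappa\le\norm{x-y}_\infty<\kappa^\lambda$.}
Divide $Q$ into at most $(3\kappa^{-c_0/2})^p$ cubes of side at most $\kappa^\lambda$. Let $x_0$ be the center of the cube containing $x$. Take $\Gamma$ for $i=m$ with $\norm\Gamma\lesssim1$, which exists because $x_0$ can be paired with a distant point. Since $\lambda m\ge84$, applying \eqref{eq:chart} at both $x$ and $y$ gives
\[ \dist\big([ue^{(x-x_0)\cdot z}-ve^{(y-x_0)\cdot z}]_m,\ \Gamma E\big)\lesssim\kappa^4\le\kappa\norm{x-y}_\infty^3. \]
By Lemma~\ref{lem:two}, these $x$ have volume at most $(B^C\kappa^{c_0})^p$ in each cube, and $(B^C\kappa^{c_0/2})^p$ in total.
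\end{proof}

\subsection{Gaussians and Markov Random Fields}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Let $a=3r+1$, and choose $\ell'$ with $R(p+1)^{100a}\le n^{\ell'}$. We show that for some constants $m,c,C$, the family has pair rank at least $n^{\ell'}$ with parameters $(a,c,n^C)$. Stability then follows from Theorem~\ref{thm:main}, because both families are $(100a,n^C)$-bounded. Indeed, Gaussian moments are polynomials in $x$ of bounded degree. For random fields, the derivatives are powers of $\Lambda$ times joint cumulants of bounded variables.

\medskip\noindent\textbf{Gaussians.}
Up to bounded factorials in each coordinate, $\Mom_m(\nu_x)$ is $[e^{q_x}]_m$. So the claim is Lemma~\ref{lem:two} with $\zeta=\kappa$.

\medskip\noindent\textbf{Markov random fields.}
The moments have no closed form here. We compare them with power series on small cubes of parameters.

\begin{claim}\label{cl:mrf}
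For all $D,\ell''$ there are $m',C,c'>0$ such that the following holds for every $E$ of dimension at most $n^{\ell''}$ and every $\zeta>0$. The set of $x$ with $\dist(\Mom_{m'}(g\nu_x),E)\le\zeta$ for some unit $g\in\cP_D$ has volume at most $(n^C\zeta^{c'})^p$.
\end{claim}

\begin{proof}
Take $m_0,c$ from Lemma~\ref{lem:one}, and put $j=\lceil2/c\rceil$ and $m'=\max\{m_0,D+rj\}$.

For any $x_0$, the linear map $\Gamma:P\mapsto\Mom_{m'}(P\nu_{x_0})$ on $\cP_{m'}$ has $\norm{\Gamma^{-1}}\lesssim1$. To see this, divide $[-1,1]^n$ into cubes of side $\gtrsim1$ on which $\Lambda q_{x_0}$ varies by at most $1$. On each cube, the conditional law of $\nu_{x_0}$ is at least $1/e$ times the uniform law. The uniform average of $P^2$ there is $\gtrsim\norm P^2$, by rescaling and expanding in Legendre polynomials. So $\langle P,\Gamma P\rangle=\int P^2\,d\nu_{x_0}\gtrsim\norm P^2$.

Let $\sigma=\zeta^{1/j}$. We may assume $\sigma\le1/p$, since otherwise the claim is trivial. Divide $Q$ into at most $(3\Lambda/\sigma)^p$ cubes of side at most $\sigma/\Lambda$. For $x$ in a cube with center $x_0$, put $q=\Lambda(q_x-q_{x_0})$. Then $\nu_x=Ze^q\nu_{x_0}$ with $1/e\le Z\le e$.

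Truncation to degree $m'$ keeps every term $gq^i/i!$ with $i<j$. So $|ge^q-[ge^q]_{m'}|\lesssim\sigma^j=\zeta$ on $[-1,1]^n$. If $x$ lies in the set in question, it follows that
\[ \dist\big([ge^q]_{m'},\ \Gamma^{-1}E\big)\lesssim\zeta. \]
Truncate to degree $m_0$ and apply Lemma~\ref{lem:one}. The volume is at most $(n^C\zeta^c)^p$ in each cube, and $(n^C\zeta^{c/2})^p$ in total.
\end{proof}

Use the claim with $D=3r+1$ and $\ell''=\ell'+2r+2$, and let $m=m'+2r+1$. Differentiating the density gives
\[ J(x)u=\Mom_m(\tilde u\,\nu_x),\qquad\tilde u=u_0+\Lambda\sum_{\alpha\ne0}u_\alpha\Big(z^\alpha-\int z^\alpha\,d\nu_x\Big),\qquad\norm{\tilde u}\gtrsim\norm u. \]
So we must bound $\dist(\Mom_m(u\nu_x-v\nu_y),E)$ from below, for $u,v\in\cP_r$ with $\norm u=1$.

Take the operators $\cD_l$ of Lemma~\ref{lem:two}, with $q=\Lambda q_x$ and $q'=\Lambda q_y$. For a smooth $f$ and $G\in\cP_{m'}$, integration by parts on the cube gives
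\[ \int G\,(1-z_l^2)\,\cD_lf=-\int\Big(\partial_l\big((1-z_l^2)\hat vG\big)+(1-z_l^2)(\partial_l\hat v+\hat v\,\partial_lq')G\Big)f. \]
Hence $\Mom_{m'}((1-z_l^2)\cD_lf)$ is a linear function of $\Mom_m(f)$, of norm $\lesssim1$. This function depends linearly on the pair $(\hat v,\ \partial_l\hat v+\hat v\,\partial_lq')\in\cP_r\times\cP_{2r}$. So all these functions send $E$ into one fixed space $E'$ of dimension at most $n^{\ell''}$.

By \eqref{eq:stein}, they send $\Mom_m(u\nu_x-v\nu_y)$ to $\Mom_{m'}((1-z_l^2)g_l\,\nu_x)$. Also $\norm{(1-z_l^2)g_l}\gtrsim\norm{g_l}$. Outside the set given by Claim~\ref{cl:mrf} for $E'$, Lemma~\ref{lem:wronskian} now yields
\[ \dist\big(\Mom_m(u\nu_x-v\nu_y),\ E\big)\gtrsim\zeta\max_l\norm{g_l}\gtrsim\zeta\norm{x-y}_\infty^{3r}. \]
Taking $\zeta=n^C\kappa$ proves the bound on the pair rank.

\medskip\noindent\textbf{Sampling.}
In both models, the monomials of degree at most $m$ have total variance at most $n^C$. By Chebyshev's inequality, the empirical moments of $N$ samples are within $(n^C/(\delta N))^{1/2}$ of $F(w,x)$ with probability $1-\delta$. Output a mixture whose moments are closest to the empirical ones. Its moments are within twice that distance of $F(w,x)$, and stability gives the sample bound.
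\end{proof}

\section{Discussion and Open Problems}

For random fields, the distance between moment vectors is at most $n^C$ times the total variation distance. So by Theorem~\ref{thm:models}, any procedure that fits an $R$-component mixture accurately as a distribution also recovers its parameters.

We have not optimized the exponents, and they are large. The factor $(p+1)^{100a}$ comes from projecting away long Taylor expansions. Because of it, our theorem gives nothing for third order tensors.

\begin{question}
Does Theorem~\ref{thm:main} hold with pair rank $O(Rp)$?
\end{question}

Discrete models are a second gap. On the Boolean cube a tangent vector can be supported on a subcube, and then it does not determine its base point. So our hypothesis fails for Ising models. It would be interesting to find a version that covers them, perhaps by asking visibility only of most tangent vectors.

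Finally, our estimator searches over all mixtures. We do not know which families of large pair rank admit polynomial time algorithms.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:product}
For every $d$ there is $C$ such that the following holds. Let $b\ge2$, let $U\subseteq(\R^b)^{\otimes d}$ have dimension less than $(b/2)^d$, and let $\mu_1,\dots,\mu_d$ be independent and uniform in $[-1,1]^b$. Then for all $\delta>0$,
\[ \Pr\big[\dist(\mu_1\otimes\dots\otimes\mu_d,\,U)\le\delta^d\big]\le(b^C\delta)^{b/2}. \]
\end{lemma}

\begin{proof}
Assume $\delta\le1$. If a linear map $P$ on $\R^b$ has more than $b/2$ singular values that are at least $\sigma$, then comparing volumes in its singular basis gives
\begin{equation}\label{eq:slab}
\Pr\big[\norm{P\mu_1}\le\sigma\delta\big]\le(\sqrt b\,\delta)^{b/2}.
\end{equation}
This settles $d=1$.

For $d>1$, put $\sigma=\delta^{d-1}$ and $\lambda=2b^{d-1}\sigma$. Let $X$ be the set of $f\in(\R^b)^{\otimes(d-1)}$ with $\norm f\le b^d$ that have the following property: $\dist(\mu\otimes f,U)\le\sigma\norm\mu$ for all $\mu$ in some subspace $V_f$ of dimension at least $b/2$. By \eqref{eq:slab}, it remains to bound the probability that $\mu_2\otimes\dots\otimes\mu_d\in X$.

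Choose $l\ge0$ and $f_1,\dots,f_l\in X$ to maximize $\lambda^{-l}$ times the volume of the parallelepiped they span. Every element of $X$ is then within $\lambda$ of their span $U'$. Also each $f_i$ is at distance at least $\lambda$ from the span of the others.

Consider a sum $\sum_iv_i\otimes f_i$ with $v_i\in V_{f_i}$, not all zero. Its norm is at least $\lambda\max_i\norm{v_i}$. Its distance from $U$ is at most $l\sigma\max_i\norm{v_i}$, which is smaller. So these sums form a space of dimension at least $lb/2$ that projects injectively into $U$. Hence $\dim U'=l<(b/2)^{d-1}$, and the induction hypothesis for $U'$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:wronskian}
Let $u,v\in\cP_r$ be unit vectors, and let $\Delta\in\cP_r$ have no constant term and norm $\lesssim1$. Then $g_l=v\,\partial_lu-u\,\partial_lv+uv\,\partial_l\Delta$ satisfies $\max_l\norm{g_l}\gtrsim\norm\Delta^{3r}$.
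\end{lemma}

\begin{proof}
Assume $\Delta\ne0$. Let $z$ be uniform in $[-1,1]^n$. For nonzero $P\in\cP_r$, the Carbery--Wright inequality \cite{CW01} states that
\[ \Pr\big[|P(z)|\le\delta\,(\mathbb E P^2)^{1/2}\big]=O(r\delta^{1/r}). \]
Since $\mathbb EP^2\gtrsim\norm P^2$, some $z$ has $|u(z)|,|v(z)|\gtrsim1$ and $|\Delta(z)|\gtrsim\norm\Delta$. Define $U(t)=u(tz)$, $V(t)=v(tz)$ and $W(t)=\frac{d}{dt}\Delta(tz)$. Then $\norm U,\norm V\gtrsim1$ and $\norm W\gtrsim\norm\Delta$, and
\[ \sum_lz_lg_l(tz)=UV\Big(\frac{U'}U-\frac{V'}V+W\Big). \]
For $S\ge1$, choose $t\in[S,2S]$ at distance at least $S/(10r)$ from all complex roots of $UVW$, of which there are at most $3r$. Each root $\alpha$ then has $|t-\alpha|\ge\max\{1,|\alpha|\}/(40r)$. Factoring the three polynomials gives $|U(t)|,|V(t)|\gtrsim1$ and $|W(t)|\gtrsim\norm\Delta$, uniformly in $S$.

The two logarithmic derivatives are at most $10r^2/S$ in absolute value. For $S=n^C/\norm\Delta$ with $C$ large, the term $W$ dominates them, so $|\sum_lz_lg_l(tz)|\gtrsim\norm\Delta$. Each $g_l$ has degree at most $3r-1$. Therefore $\max_l\norm{g_l}\gtrsim\norm\Delta S^{1-3r}\gtrsim\norm\Delta^{3r}$.
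\end{proof}

\end{document}
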